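# Tight Bounds for Bonuses on Learned Representations in Online and Offline Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard recipe for RL in low-rank MDPs is to fit a feature by maximum likelihood and then use the elliptical bonus of linear MDPs as if that feature were correct. We determine what this recipe costs. Let $d$ be the feature dimension, $A$ the number of actions, $H=1/(1-\gamma)$ the effective horizon and $\mathcal M$ the model class.

For online RL, we show that the best tuning of Rep-UCB (Uehara, Zhang and Sun, 2022) needs $\widetilde\Theta(d^2A^2H^2\ln|\mathcal M|/\epsilon^2)$ episodes. The upper bound improves the original one by a factor $d^2H^2$. The lower bound holds for every data-dependent choice of parameters, every concave nondecreasing transformation of the bonus and every output rule. It exceeds the known minimax dependence on $d$ and $A$ by a factor $dA$.

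For offline RL and small $\epsilon$, the best tuning of Rep-LCB needs $\widetilde\Theta(d\omega^2CH^2\ln|\mathcal M|/\epsilon^2)$ samples, where $C$ is the relative condition number and $1/\omega$ is the smallest action probability of the behavior policy. This lower bound holds even if the penalty is tuned with knowledge of the true MDP.

## 1 Introduction

In a low-rank MDP the transition factors as $P^\star(s'\mid s,a)=\mu^\star(s')^\top\phi^\star(s,a)$, and the learner knows neither factor. Uehara, Zhang and Sun (2022) showed that a simple method succeeds in this model. It computes the maximum likelihood estimate (MLE) $(\hat\mu,\hat\phi)$, forms the covariance $\hat\Sigma$ of $\hat\phi$ on the data, and plans with a multiple of $\|\hat\phi(s,a)\|_{\hat\Sigma^{-1}}$ as a bonus (Rep-UCB) or a penalty (Rep-LCB).

Their guarantees scale as $d^4A^2$ online and $d^4\omega^2$ offline. Other algorithms are now known to attain $dA$ online (Agarwal and Zhang, 2022; Huang and Cheng, 2026) and a linear dependence on $\omega$ offline (Uehara and Sun, 2022). The gap could come from the analysis, from the choice of parameters, or from the bonus itself. Minimax lower bounds cannot distinguish these explanations.

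We separate them. Part of the gap disappears with smaller parameters and a sharper proof. The rest survives every tuning. The reason is that the bonus looks at $\hat\phi$ and ignores $\hat\mu$. The MLE can spend half of its coordinates on distinguishing states whose transitions are nearly identical, and it can move those coordinates elsewhere each time it is refitted. The algorithm then keeps exploring novelty that its own representation creates.

| Setting | Result | Sample size, in units of $\ln\lvert\mathcal M\rvert/\epsilon^2$ |
|---|---|---|
| Online | Rep-UCB (Uehara, Zhang and Sun, 2022) | $\widetilde O(d^4A^2H^4)$ |
| Online | Rep-UCB (Theorem 1) | $\widetilde O(d\,d_\star A^2H^2)$ |
| Online | Every concave nondecreasing bonus (Theorem 2) | $\Omega(d\,d_\star A^2H^2)$ |
| Online | Every nondecreasing bonus (Theorem 2) | $\Omega(d\,d_\star A^2H)$ |
| Offline | Rep-LCB (Uehara, Zhang and Sun, 2022) | $O(d^4\omega^2CH^4)$ |
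| Offline | Rep-LCB, for $\epsilon\le d^{3/2}/H$ (Theorem 3) | $\widetilde O(d\,\omega^2CH^2)$ |
| Offline | Every concave nondecreasing penalty (Theorem 4) | $\Omega(d\,\omega^2CH^2)$ |

*Table 1: Here $d_\star\le d$ is the rank of the true transition. Online rows count episodes, each of which takes $H+1$ steps on average.*

**Our contributions.**

1. Online, we determine the sample complexity of optimally tuned Rep-UCB in all parameters, up to logarithms. One dimension factor is the true rank and the other is the width of the learned feature, so over-parameterization has a linear cost.
2. Offline, we determine the leading term of the sample complexity of optimally tuned Rep-LCB. The factor $\omega^2$ is necessary, and so is one factor of $d$, even with only two candidate features.

## 2 Related Work

**Online Setting.** FLAMBE (Agarwal et al., 2020) introduced the MLE oracle for low-rank MDPs. Among the successors of Rep-UCB, the dependence on dimension and actions is $d^2A(d^2+A)$ for RAFFLE (Cheng et al., 2023) and $d^3A^2$ for Opt-AC (see Huang and Cheng, 2026, Table 1).

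The closest work is Huang and Cheng (2026). In the finite-horizon setting they attain $dA$ with an MLE oracle, using a bonus built from the learned next-state distributions. They also prove a matching lower bound for all algorithms, strengthening that of Cheng et al. (2023). Their experiments suggest that covariance-based bonuses explore less effectively. Theorem 2 proves a separation of this kind. We know of no earlier lower bound for Rep-UCB that exceeds the minimax rate.

Osband et al. (2018) argued through examples that counts can be a poor proxy for uncertainty. Our hard instance uses two standard components, a hidden contextual bandit (Agarwal et al., 2012) and a navigation tree (Domingues et al., 2021). The new component is the model class, which steers the MLE.

**Offline Setting.** The version space algorithm of Uehara and Sun (2022) has sample complexity linear in $\omega$. For known features, Zanette et al. (2021) and Xie et al. (2021) improved on pointwise penalties by applying pessimism at the initial state. The loss of a second factor $\omega$ in Theorem 4 is specific to learned features.

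## 3 Preliminaries

We use the setting of Uehara, Zhang and Sun (2022). The MDP has a countable state space, $A$ actions, a discount $\gamma\in(0,1)$, a known initial distribution $d_0$ and a known reward $r\ge0$. The discounted reward along every trajectory of $P^\star$ is at most $1$.

For a kernel $P$ and a reward $u$, we write $V^\pi_{P,u}(s)$ for the value function and $V^\pi_{P,u}$ for its mean under $d_0$. The normalized discounted occupancy is $d^\pi_P$, and $d^\pi=d^\pi_{P^\star}$. Let $Pg(s,a)=\sum_{s'}P(s'\mid s,a)g(s')$, and let $U$ be the uniform distribution on actions. The letter $c$ denotes a universal constant, and $\lesssim$ hides one.

**Function approximation.** The learner has a finite class $\mathcal M=\Psi\times\Phi$ containing $(\mu^\star,\phi^\star)$. Every pair in it defines a transition kernel. Features take values in $\mathbb R^d$, with $\|\phi(s,a)\|_2\le1$ and $\|\sum_s\mu(s)g(s)\|_2\le\sqrt d$ for all $g$ with values in $[0,1]$. The rank of $P^\star$ is at most $d_\star\le d$. We put $L=\ln(4|\mathcal M|/\delta)$.

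**Online learning.** In an episode the learner picks a policy $\pi$ and draws $s\sim d^\pi$ by a roll-in of geometric length. It then takes two further actions and stores the two resulting transitions.

**Offline learning.** The data are $n$ independent transitions with $(s,a)\sim\rho=d^{\pi_b}$, for a stationary behavior policy $\pi_b$. Coverage is measured by
$$\omega=\sup_{s,a}\frac1{\pi_b(a\mid s)},\qquad C_\pi=\sup_{v\in\mathbb R^d}\frac{\mathbb E_{d^\pi}(v^\top\phi^\star)^2}{\mathbb E_\rho(v^\top\phi^\star)^2}.$$

## 4 Learned Bonuses in Online Setting

### 4.1 Algorithm

We study the following family.

**Definition (Feature-bonus algorithm).** Let $\pi_0$ be uniform. For $n=1,\dots,N$:

1. Draw $s\sim d^{\pi_{n-1}}$ and continue for two steps, obtaining $(s,a,s',a',\tilde s)$. Each of $a,a'$ is drawn either from $U$ or from $\pi_{n-1}$. Append $(s,a,s')$ to $\mathcal D$ and $(s',a',\tilde s)$ to $\mathcal D'$.
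2. Let $\hat P_n=(\hat\mu_n,\hat\phi_n)$ be any MLE over $\mathcal M$ on $\mathcal D\cup\mathcal D'$.
3. Choose $\lambda_n>0$ and a nondecreasing function $F_n$, and set
$$\hat\Sigma_n=\sum_{(s,a)\in\mathcal D}\hat\phi_n(s,a)\hat\phi_n(s,a)^\top+\lambda_nI,\qquad \hat b_n=F_n\big(\|\hat\phi_n\|_{\hat\Sigma_n^{-1}}\big).$$
4. Let $\pi_n$ be any deterministic stationary maximizer of $V^\pi_{\hat P_n,r+\hat b_n}$.

At the end, output any policy $\hat\pi$. All choices may be randomized and may depend on the stored data. The algorithm is *concave* if every $F_n$ is concave.

Rep-UCB is the concave member that takes both actions uniformly, uses $F_n(t)=\min(\alpha_nt,2)$, and outputs the uniform mixture of $\pi_1,\dots,\pi_N$.

### 4.2 Analysis

**Theorem 1 (Upper bound for Rep-UCB).** *Run Rep-UCB with $\alpha_n=5\sqrt{AL}$ and $\lambda_n=1/d$. With probability at least $1-\delta$,*
$$\max_\pi V^\pi_{P^\star,r}-V^{\hat\pi}_{P^\star,r}\le c\,HA\ln(N+2)\sqrt{\frac{d\,d_\star L}{N}}.$$

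**Theorem 2 (Lower bound for every tuning).** *There is a universal constant $c$ with the following property. Let $A\ge3$, $d\ge d_\star\ge c$, $H\ge c\ln d_\star$, $\epsilon\le1/100$ and $M\ge(dAH/\epsilon)^c$. There exist a finite state space, an initial state, a reward and a $d$-dimensional class with $|\mathcal M|\le M$ such that the following holds. For every concave feature-bonus algorithm with*
$$N\le\frac{d\,d_\star A^2H^2\ln M}{c\,\epsilon^2},$$
*there is a $P^\star\in\mathcal M$ of rank at most $d_\star$ on which, with probability at least $1/2$, the output is not $\epsilon$-optimal. Without concavity, the same holds with $H$ in place of $H^2$.*

All features in the hard class are one-hot. The proof of the last claim therefore applies to any bonus that is a nonincreasing function of the visit count of the active coordinate. The instance itself is easy: the uniform policy collects enough data in $O(HA\ln M/\epsilon^2)$ episodes (end of Appendix A.2).

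**Highlight of the analysis.** The lower bound uses a contextual bandit that needs about $m=A\ln M/\epsilon^2$ samples, next to about $d_\star$ irrelevant "rooms". For every room and action, the class contains a model that splits this pair into $d/2$ coordinates.

*First*, we control the MLE. The split models beat the truth in likelihood by memorizing one irrelevant observation. Each also pays a tiny price per sample at the pair that it splits. Hence the MLE splits the least visited pair. By the pigeonhole principle, a typical new coordinate has count at most about $q=N/(d\,d_\star A)$.

*Second*, we control the planner. A room pays its bonus for about $H$ steps, while the path to the bandit pays for three. Once that path has count above roughly $q/H^2$, the planner prefers the room. Learning requires $q/H^2\gtrsim m$, which is the bound in Theorem 2.

For the upper bound, we prove almost optimism directly with the empirical covariance. This needs no matrix concentration, so $\lambda_n$ can be small and $\alpha_n$ need not depend on $d$. We then move the bonus from the learned model to the true one by a Hellinger argument, whose error is of lower order.

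## 5 Learned Penalties in Offline Setting

A *feature-penalty algorithm* computes an MLE $\hat P=(\hat\mu,\hat\phi)$ and the covariance $\hat\Sigma$ with regularizer $\lambda>0$. It returns a deterministic stationary maximizer of $V^\pi_{\hat P,r-\hat b}$, where $\hat b=F(\|\hat\phi\|_{\hat\Sigma^{-1}})$ and $F$ is nondecreasing and concave. Rep-LCB uses $F(t)=\min(\alpha t,2)$.

### 5.1 Analysis

**Theorem 3 (Upper bound for Rep-LCB).** *Run Rep-LCB with $\alpha=7\sqrt{\omega L}$ and $\lambda=1/d$. With probability at least $1-\delta$, every policy $\pi$, possibly history-dependent, satisfies*
$$V^\pi_{P^\star,r}-V^{\hat\pi}_{P^\star,r}\le cH\sqrt{\frac{d\,\omega^2C_\pi L\ln(n+2)}{n}}+cH^2\Big(\frac{\omega^2C_\pi L}{n}\Big)^{3/4}.$$
*In particular, $\widetilde O(d\omega^2C_\pi H^2L/\epsilon^2)$ samples suffice when $\epsilon\le d^{3/2}/H$.*

**Theorem 4 (Lower bound for every tuning).** *There is a universal constant $c$ with the following property. Let $C\ge8$, $\omega\ge2$, $\epsilon\le1/100$, $\min(d,H)\ge c\ln(CH\omega d)$ and $M\ge(CH\omega d/\epsilon)^c$. There exist*

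- *a two-action MDP and a behavior policy with parameter $\omega$, under which an optimal policy $\pi^\star$ has $C_{\pi^\star}\le C$,*
- *a realizable $d$-dimensional class with $|\Phi|=2$ and $|\mathcal M|\le M$, and*
- *a sample size $n\ge d\,\omega^2CH^2\ln M/(c\,\epsilon^2)$,*

*such that, with probability at least $1/2$ over the data, no choice of the MLE, $\lambda$, $F$ and the maximizer gives an $\epsilon$-optimal policy.*

**Highlight of the analysis.** The hard instance has a good option and a trap. The MLE overrates the trap, although the trap has about $\omega\ln M/\epsilon^2$ samples. It also splits the good option into coordinates of count about $n/(C\omega d)$, which are visited for about $H$ steps. The trap then has the larger estimated reward and no larger a penalty, so no scaling of the penalty helps.

For the upper bound, the usual second moment of the density ratio does not make the change-of-measure error lower order. We show that the assumptions control all moments.

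**Lemma 5 (Moments of the density ratio).** *Let $\xi(s,a)=d^\pi(s,a)/\rho(s,a)$. For every integer $k\ge1$,*
$$\mathbb E_\rho\,\xi^{k+1}\le C_\pi^{\,k}\,\omega^{k(k+1)/2}.$$

## 6 Conclusion

With the best parameters, Rep-UCB scales as $d^2A^2$ and Rep-LCB as $d\omega^2$. Improving these factors requires a change of design, such as a bonus that uses $\hat\mu$ or a different rule for selecting the model.

Our lower bounds concern the families defined above, which use the MLE and, online, store two transitions per roll-in. We have not determined the exact horizon dependence for non-concave bonuses, or the exact offline rate when $\epsilon>d^{3/2}/H$.

## A Proof of the bounds for Rep-UCB

**Notation.** We write $x=(s,a)$. For a model $\hat P$, define
$$f(x)=\tfrac12\|\hat P(\cdot\mid x)-P^\star(\cdot\mid x)\|_1,\quad h^2(x)=1-\sum_{s'}\sqrt{\hat P(s'\mid x)P^\star(s'\mid x)},\quad g(s)=\max_af(s,a).$$
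These lie in $[0,1]$, and $f^2\le2h^2$. We often use the flow equation: for bounded $v$ on states,
$$\mathbb E_{d^\pi_P}v=(1-\gamma)\mathbb E_{d_0}v+\gamma\,\mathbb E_{d^\pi_P}Pv.\tag{1}$$

### A.1 The upper bound

Given pairs $x_1,x_2,\dots$, let
$$\Sigma_{n,\phi}=\sum_{i\le n}\phi(x_i)\phi(x_i)^\top+I/d,\qquad b_{n,\phi}=\min\big(\alpha\|\phi\|_{\Sigma_{n,\phi}^{-1}},2\big).$$
The first lemma is an empirical form of the one-step back argument of Uehara, Zhang and Sun (2022).

**Lemma 6 (Almost optimism and pessimism).** *Let $\hat P=(\hat\mu,\hat\phi)$ and $b=b_{n,\hat\phi}$. Suppose that*
$$\alpha^2\ge1+2\sum_{i\le n}f^2(x_i)+2\gamma\sum_{i\le n}P^\star(g^2)(x_i).$$
*Then $|V^\pi_{\hat P,r}-V^\pi_{P^\star,r}|\le V^\pi_{\hat P,b}+\mathbb E_{d_0}g$ for every stationary $\pi$.*

*Proof.* Put $v=\gamma\sum_s\hat\mu(s)g(s)$, so that $\gamma\hat Pg=\hat\phi^\top v$ and $\|v\|_2^2\le d$. Since $\hat Pg\le f+P^\star g$,
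$$\|v\|^2_{\Sigma_{n,\hat\phi}}\le1+\gamma^2\sum_{i\le n}\big(f(x_i)+P^\star g(x_i)\big)^2\le\alpha^2.$$
Cauchy–Schwarz and $\gamma\hat Pg\le1$ give $\gamma\hat Pg\le b$ pointwise. The simulation identity states that
$$V^\pi_{\hat P,r}-V^\pi_{P^\star,r}=\gamma H\,\mathbb E_{d^\pi_{\hat P}}\big[(\hat P-P^\star)V^\pi_{P^\star,r}\big].$$
True values lie in $[0,1]$, so the right side is at most $H\mathbb E_{d^\pi_{\hat P}}g$ in absolute value. By (1), this is at most $\mathbb E_{d_0}g+H\mathbb E_{d^\pi_{\hat P}}b$. ∎

**Lemma 7 (The bonus on the data distribution).** *Let $\alpha\ge2$, and let $\nu_i$ be the law of $x_i$ given the past. With probability at least $1-\delta/4$, for all $n$ and $\phi\in\Phi$,*
$$\sum_{i\le n}\mathbb E_{\nu_i}b_{n,\phi}^2\le4\alpha^2d\ln(1+n)+8L.$$

*Proof.* By $\min(1,t)\le2\ln(1+t)$ and the matrix determinant lemma,
$$\sum_{i\le n}b^2_{i-1,\phi}(x_i)\le2\alpha^2\ln\frac{\det\Sigma_{n,\phi}}{\det\Sigma_{0,\phi}}\le2\alpha^2d\ln(1+n).$$
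Apply Lemma 11 to $b^2_{i-1,\phi}(x_i)/4$, take a union bound over $\Phi$, and use $b_{n,\phi}\le b_{i-1,\phi}$. ∎

The next lemma is a discounted version of the Hellinger change of measure (Foster et al., 2021; Huang and Cheng, 2026).

**Lemma 8 (From the learned model to the true model).** *For stationary $\pi$ and $b$ with values in $[0,2]$,*
$$V^\pi_{\hat P,b}\le2H\,\mathbb E_{d^\pi}b+40H^2\,\mathbb E_{d^\pi}h^2.$$

*Proof.* Expectations are under $d^\pi$. Let $Y=V^\pi_{\hat P,b}(\cdot)$ and $Q=b+\gamma\hat PY$. Both lie in $[0,2H]$. Put
$$\beta=\mathbb Eb,\qquad \zeta=\mathbb Eh^2,\qquad X=\gamma\,\mathbb E|(\hat P-P^\star)Y|.$$
Then $\mathbb E|Q-\gamma P^\star Y|\le\beta+X$. By (1) and Jensen's inequality, $\gamma\mathbb EP^\star(Y^2)\le\mathbb EY^2\le\mathbb EQ^2$. Hence
$$\gamma^2\,\mathbb E\operatorname{Var}_{P^\star}Y\le\mathbb E\big[Q^2-(\gamma P^\star Y)^2\big]\le4H(\beta+X).$$
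For the next-state probabilities $\hat p,p$ at a fixed pair, write
$$\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2.$$
Summing against $Y-P^\star Y$ gives $|(\hat P-P^\star)Y|\le\sqrt{8h^2\operatorname{Var}_{P^\star}Y}+4Hh^2$. Therefore
$$X\le\sqrt{32H\zeta(\beta+X)}+4H\zeta\le\tfrac12(\beta+X)+20H\zeta,$$
so $X\le\beta+40H\zeta$. Finally, (1) gives $V^\pi_{\hat P,b}=H\,\mathbb E[Q-\gamma P^\star Y]\le H(\beta+X)$. ∎

**Proof of Theorem 1.** Let $x_i,x_i'$ be the two pairs stored in episode $i$. Let $p_i$ be the state marginal of $d^{\pi_i}$, and let $f_n,h_n,g_n$ refer to $\hat P_n$. Put $\iota=\ln(N+2)$.

Apply Lemma 12, and then apply Lemma 11 twice with a union bound over $\mathcal M$. In the second application the conditioning includes $x_i$. Together with Lemma 7, this shows that with probability at least $1-\delta$, for all $n\le N$,
$$\sum_{i\le n}\big(h_n^2(x_i)+h_n^2(x_i')\big)\le L,\qquad\sum_{i<n}\mathbb E_{p_i\times U}h_n^2\le4L,$$
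$$\sum_{i\le n}\mathbb E_{P^\star(\cdot\mid x_i)\times U}h_n^2\le4L,\qquad\sum_{i<n}\mathbb E_{p_i\times U}\hat b_n^2\lesssim ALd\iota.$$

Since $g_n^2(s)\le2A\,\mathbb E_{a\sim U}h_n^2(s,a)$, the hypothesis of Lemma 6 follows from $1+4L+16AL\le25AL$. Since $d_0\le Hp_i$, we also have $\mathbb E_{d_0}g_n\le\sqrt{8HAL/n}$. Apply Lemma 6 to an optimal policy $\pi^\star$ and to $\pi_n$, and use the definition of $\pi_n$ and Lemma 8:
$$V^{\pi^\star}_{P^\star,r}-V^{\pi_n}_{P^\star,r}\le2V^{\pi_n}_{\hat P_n,\hat b_n}+2\mathbb E_{d_0}g_n\lesssim H\mathbb E_{d^{\pi_n}}\hat b_n+H^2\mathbb E_{d^{\pi_n}}h_n^2+\sqrt{HAL/n}.$$

By (1), all $p_i$ lie in the span of $d_0$ and the rows of $P^\star$. Lemma 13 therefore supplies numbers $t_n$ with $\sum_nt_n\le2(d_\star+1)\iota$. Apply it to $h_n^2(\cdot,\pi_n(\cdot))$ and $\hat b_n^2(\cdot,\pi_n(\cdot))/4$, paying a factor $A$ to pass to uniform actions:
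$$\mathbb E_{d^{\pi_n}}h_n^2\lesssim t_nAL,\qquad\mathbb E_{d^{\pi_n}}\hat b_n^2\lesssim t_nA^2Ld\iota.$$
Average over $n$ and use Cauchy–Schwarz. The suboptimality of $\hat\pi$ is $\lesssim u+u^2$, where $u=HA\iota\sqrt{dd_\star L/N}$. It is also at most $1$, so it is $\lesssim u$. ∎

### A.2 The lower bound

**Parameters.** Let $J=2^k$ be the largest power of two not exceeding $d_\star/8$. Put
$$W=\lfloor d/2\rfloor,\quad\Delta=20\epsilon,\quad K=\Big\lfloor\frac{\ln M}{4\ln(A-1)}\Big\rfloor,\quad\Theta=\{2,\dots,A\}^K,\quad\Gamma=\ln|\Theta|,$$
$$\bar N=\lceil dd_\star A^2H^2\ln M/\epsilon^2\rceil,\qquad\eta=\frac1{4\bar N},\qquad Z=8\bar N|\Theta|^2.$$
For large $c$ we have $\frac18\ln M\le\Gamma\le\frac14\ln M$, $\Gamma\ge10^4$, $J\ge4$, $W\ge16$ and $H\ge\max(400,8(k+1))$.

**States.** The states are:

- a start state $o$, a gate $y$ and contexts $u_1,\dots,u_K$;
- the $J-1$ internal nodes of a complete binary tree whose leaves are $J$ rooms, where room $j$ consists of the states $(j,w)$, $w\in[W]$;
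- the *terminal* states: win, lose, flags $\bot_1,\dots,\bot_W$, and $Z$ sink states.

Let $\sigma$ be uniform on the sink states, and let $\nu_j=(1-8/H)\,\mathrm{Unif}(\text{room }j)+(8/H)\,\sigma$.

**Rewards.** We set $r(o,1)=\gamma^3/4+\Delta/4$, $r(u_i,1)=\Delta/8$ and $r(\text{win},\cdot)=1/2$. All other rewards are zero.

**The class.** We call the coordinates *cells*. A one-hot $\phi$ assigns a cell to every pair $(s,a)$, and $\mu$ assigns a next-state distribution to every cell. Every combination is then a kernel satisfying the norm bounds.

The class $\Psi$ has one element $\mu_{j,z}$ for each room $j$ and sink state $z$:

| Cell | Next-state distribution under $\mu_{j,z}$ |
|---|---|
| gate | $\delta_y$ |
| context | uniform on $u_1,\dots,u_K$ |
| fair | win with probability $1/2$, otherwise lose |
| biased | win with probability $1/2+\Delta$, otherwise lose |
| $\text{node}_v$, for each internal node $v$ | $\delta_v$ |
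| $\text{room}_i$, $i\in[J]$ | $\nu_i$ |
| sink, and $\text{memo}_i$ for $i\in[J]\setminus\{j\}$ | $\sigma$ |
| $\text{memo}_j$ | $(1-\eta)\sigma+\eta\delta_z$ |
| $\text{spare}_w$, $w\in[W]$ | $(1-\eta)\nu_j+\eta\delta_{\bot_w}$ |

There are $3J+W+4\le d$ cells, and any remaining coordinates are zero.

The class $\Phi$ has two kinds of features. For $\theta\in\Theta$, the feature $\phi_\theta$ is defined as follows.

- At $o$, action $1$ has the cell of the root of the tree, and every other action has the gate cell.
- At $y$, every action has the context cell.
- At $u_i$, action $\theta_i$ has the biased cell, and every other action has the fair cell.
- At a tree node, action $1$ has the cell of the left child, and every other action has that of the right child.
- In room $i$ every pair has cell $\text{room}_i$. At terminal states every pair has the sink cell.

For each room $j$ and action $a$, the feature $\phi_{j,a}$ differs from this in three ways. All pairs at contexts have the fair cell. All pairs at terminal states have cell $\text{memo}_j$. The pair $((j,w),a)$ has cell $\text{spare}_w$.

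For large $c$,
$$|\mathcal M|=JZ(|\Theta|+JA)\le16J^2A\bar NM^{3/4}\le M.$$
The kernel $P_\theta$ of $(\mu,\phi_\theta)$ does not depend on $\mu$. It has rank at most $2J+4\le d_\star$, and its trajectory rewards lie in $[0,1]$. The true model will be some $P_\theta$.

Let $P_0$ be the same kernel with the biased cell replaced by the fair one. Let $\Lambda_n(P)$ be the log-likelihood ratio of $P$ against $P_0$ on the $2n$ stored transitions. Let $n_{j,a}$ count the stored transitions that take action $a$ in room $j$.

**Lemma 9 (The MLE splits the least visited pair).** *Let $n\le\bar N$. Suppose that some stored transition starts at a terminal state and that $\max_{\theta'}\Lambda_n(P_{\theta'})<2\Gamma$. Then every MLE has the form $(\mu_{j,z},\phi_{j,a})$ with $n_{j,a}\le2n/(JA)$.*

*Proof.* Flags never occur in the data. If $j'\ne j$, every likelihood ratio of $(\mu_{j',z},\phi_{j,a})$ is therefore $0$, $1-\eta$ or $1$, so $\Lambda_n\le0$. For matching indices,
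$$\Lambda_n(\mu_{j,z},\phi_{j,a})=n_{j,a}\ln(1-\eta)+\sum_{(s,\cdot,s'):\ s\text{ terminal}}\ln\big(1-\eta+\eta Z\,\mathbf 1\{s'=z\}\big).$$
Take $z$ to be an observed successor of a terminal state. Since $(1-\eta)^{2\bar N}\ge1/2$, the right side is at least $\ln(\eta Z/2)=2\Gamma$. Thus every MLE has matching indices. The sum does not depend on $(j,a)$, so the MLE minimizes $n_{j,a}$ over the $JA$ pairs. ∎

Let $T_n$ be the number of pairs in $\mathcal D$ at terminal states after episode $n$. Let $m_n$ be the smallest of the counts in $\mathcal D$ of the gate, context and fair cells under $\phi_{j,a}$. These counts do not depend on $(j,a)$. Put $\kappa=(336/H)^2$ for concave algorithms and $\kappa=1$ otherwise.

**Lemma 10 (The planner prefers the split room).** *Suppose that the conclusion of Lemma 9 holds and $T_n\ge n/2$. Let $q=4n/(JAW)$. If $\pi_n(o)\ne1$, then $\pi_n$ plays action $1$ at every context, and $m_n<\kappa q$.*

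*Proof.* In the learned model, all actions at a context share a cell, and action $1$ has the largest reward. If $\pi_n(o)\ne1$, every context is reached with positive probability. This proves the first claim.

The covariance is diagonal. Subtracting a constant from the bonus does not affect the planner, so we may take the bonus of a cell of count $t$ to be
$$e(t)=F_n\big((t+\lambda_n)^{-1/2}\big)-F_n\big((T_n+\lambda_n)^{-1/2}\big).$$
It vanishes at terminal states. It is nonnegative elsewhere, because every other cell has count at most $n/2\le T_n$. A policy with $\pi(o)\ne1$ therefore has value at most $\gamma^3/4+\Delta/8+3e(m_n)$.

Compare the policy that plays action $1$ at $o$, walks to room $j$, and then always plays $a$. In the learned model its expected discounted time in the room is
$$\frac{\gamma^{k+1}(1-8/H)}{1-\gamma(1-8/H)(1-\eta)}\ge\Big(\frac78\Big)^2\frac H{10}\ge\frac H{14},$$
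and its position in the room is uniform at each step. The spare cells have average count at most $q/2$, so at least half of them have count at most $q$. The value of this policy is thus at least $\gamma^3/4+\Delta/4+(H/28)e(q)$.

Suppose that $m_n\ge\kappa q$. Then $e(m_n)\le(H/84)e(q)$. For $\kappa=1$ this follows from monotonicity. In the concave case it follows from Lemma 14, since $q\le T_n/2$. The room policy is then strictly better, a contradiction. ∎

**Proof of Theorem 2.** Put $R=\lfloor HA\Gamma/(1280\Delta^2)\rfloor$. Call episode $n$ a *probe* if $n>48$ and $\pi_{n-1}(o)\ne1$. Let $\tau$ be the first $n$ with $48\le n<N$ such that $\pi_n(o)\ne1$ and at least one of the following holds:

- $R$ probes have already been made;
- $\pi_n$ plays an action other than $1$ at some context.

Set $\tau=N$ if there is no such $n$.

*Step 1: few informative transitions occur before $\tau$.* Fix $\theta$, and let $X_n$ count the stored transitions from the pairs $(u_i,\theta_i)$. An episode stores at most one of these, and only if its roll-in stops at the gate or a context. This has probability at most $2/H$.

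In a probe up to time $\tau$, the action at the context is uniform or equal to $1$, so the probability of storing one is at most $2/(HA)$. After episode $48$, other episodes store none. Hence
$$4\Delta^2\,\mathbb E_\theta X_\tau\le4\Delta^2\Big(\frac{96}H+\frac{2R}{HA}\Big)\le\frac\Gamma{80}.\tag{2}$$

*Step 2: under every $P_\theta$, we have $\tau=N$ with probability at least $4/5$.* Each of the following four events fails with probability at most $1/20$.

(a) *$T_n\ge n/2$ for all $n\ge48$.* Any policy spends at most $k+1+H/8\le H/4$ steps in expectation at non-terminal states. Each roll-in therefore stops at a terminal state with probability at least $3/4$. By the Azuma–Hoeffding inequality, the failure probability is at most $\sum_{n\ge48}e^{-n/8}<1/20$.

(b) *Whenever $R$ probes have been made, $m_n\ge A\Gamma/(10^4\Delta^2)$.* In a probe, each of the three counts increases with probability at least $1/(2H)$. Three applications of Lemma 11 give $m_n\ge R/(4H)-\ln60$, which is enough.

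(c) *$\Lambda_n(P_{\theta'})\le4\Delta^2X_n+\Gamma+\ln20$ for all $n$ and $\theta'$.* The conditional mean of the ratio $P_{\theta'}/P_0$ is $1+4\Delta^2$ at a pair $(u_i,a)$ with $a=\theta_i=\theta_i'$, and is $1$ elsewhere. So $\exp(\Lambda_n(P_{\theta'})-4\Delta^2X_n)$ is a supermartingale. Apply Ville's inequality and a union bound.

(d) *$4\Delta^2X_\tau\le\Gamma/4$.* This follows from (2) and Markov's inequality.

Suppose that all four events hold and $\tau<N$. By (a), (c) and (d), Lemmas 9 and 10 apply at $n=\tau$. Thus $\pi_\tau$ plays action $1$ at every context, and $m_\tau<4\kappa N/(JAW)$. By the definition of $\tau$, there have then been $R$ probes. Event (b) now gives
$$N>\frac{JWA^2\Gamma}{4\cdot10^4\,\kappa\Delta^2},$$
which contradicts the assumed bound on $N$ when $c$ is large.

*Step 3: the data up to $\tau$ do not suffice.* For an arbitrary policy, let $\beta_i(a)$ be the probability that it goes to the gate and then plays $a$ at the context, when the context drawn is $u_i$. This does not depend on $\theta$, and $\sum_a\beta_i(a)\le1$. Put $\bar\beta=K^{-1}\sum_i\beta_i(\theta_i)$.

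Under $P_\theta$, playing $\theta_i$ at $u_i$ earns $\gamma^3/4+\gamma^3\Delta/2$ in expectation. Any other behavior earns at most $\gamma^3/4+\Delta/4$. The suboptimality is therefore at least $(1-\bar\beta)\Delta/5$, so $\epsilon$-optimality requires $\bar\beta\ge3/4$.

Let $\theta$ be uniform on $\Theta$. The variables $\beta_i(\theta_i)$ are independent, lie in $[0,1]$, and have means at most $1/(A-1)$. By the Chernoff–Hoeffding bound, a fixed policy is $\epsilon$-optimal with probability at most
$$\exp\Big(-K\,\mathrm{kl}\big(\tfrac34,\tfrac1{A-1}\big)\Big)\le e^{-\Gamma/6}.$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(3/4,1/B)\ge\frac16\ln B$ for integers $B\ge2$.

Now stop the algorithm at $\tau$, and let it output a fixed policy if $\tau<N$. We bound the KL divergence from the law of its transcript under $P_\theta$ to the law under $P_0$, using the chain rule.

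- Each transition counted by $X_\tau$ contributes $\mathrm{kl}(\frac12+\Delta,\frac12)\le4\Delta^2$, and other stored transitions contribute nothing.
- Each of the first $48$ roll-ins visits at most one context, so it contributes at most $4\Delta^2$.
- Later roll-ins have the same law under both kernels, because they avoid the contexts or play action $1$ there.

By (2), the total is at most $\Gamma/80+8$. This also bounds the mutual information $I$ between $\theta$ and the transcript.

Fano's inequality states that if each fixed decision succeeds with prior probability at most $p$, then any estimator succeeds with probability at most $(I+\ln2)/\ln(1/p)$. The stopped algorithm thus succeeds with probability at most $(\Gamma/80+9)/(\Gamma/6)\le1/10$. By Step 2, the original algorithm succeeds with probability at most $3/10$ on average over $\theta$, and hence for some $\theta$. ∎

**Remark.** Under the uniform policy, an episode stores a transition from a uniform context and action with probability at least $1/(2H)$. After $O(HAK\ln A/\Delta^2)$ episodes, the action with the highest empirical win rate at $u_i$ is $\theta_i$ with probability at least $0.999$, for each $i$. With probability at least $0.99$, at most a tenth of these choices are wrong, which costs at most $\Delta/20=\epsilon$.

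## B Proof of the bounds for Rep-LCB

### B.1 The upper bound

The quantities $V^\pi_{P^\star,r}$ and $C_\pi$ depend only on $d^\pi$. The stationary policy $d^\pi(s,a)/d^\pi(s)$ has the same occupancy as $\pi$, so we may assume that $\pi$ is stationary. We may also assume that $C_\pi<\infty$.

**Proof of Lemma 5.** Since $\omega<\infty$, the support of $\rho$ contains that of $d^\pi$. Let $\bar\xi(s)=d^\pi(s)/\rho(s)$, so that $\xi(s,a)\le\omega\bar\xi(s)$.

For bounded $v$, the function $P^\star v$ is linear in $\phi^\star$. Hence $\mathbb E_{d^\pi}(P^\star v)^2\le C_\pi\mathbb E_\rho P^\star(v^2)$. Taking $v=1$ shows that $C_\pi\ge1$. By (1),
$$(1-\gamma)(\mathbb E_{d_0}v)^2+\gamma\,\mathbb E_{d^\pi}(P^\star v)^2\le C_\pi\mathbb E_\rho v^2.\tag{3}$$

The flow equations for $\pi$ and $\pi_b$ express $\bar\xi(s')$ as an average of $1$ and the numbers $\xi(x)$. The weights are $(1-\gamma)d_0(s')/\rho(s')$ and $\gamma\rho(x)P^\star(s'\mid x)/\rho(s')$. With $p=(k+1)/2\ge1$, Jensen's inequality gives
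$$\rho(s')\bar\xi(s')^p\le(1-\gamma)d_0(s')+\gamma\sum_xd^\pi(x)\xi(x)^{p-1}P^\star(s'\mid x).$$
Multiply by $v(s')=\min(\bar\xi(s')^p,B)$ and sum over $s'$. Cauchy–Schwarz and (3) yield
$$\mathbb E_\rho v^2\le\mathbb E_\rho[\bar\xi^pv]\le\big(1-\gamma+\gamma\,\mathbb E_{d^\pi}\xi^{k-1}\big)^{1/2}\big(C_\pi\mathbb E_\rho v^2\big)^{1/2}.$$
Now $\mathbb E_{d^\pi}\xi^{k-1}=\mathbb E_\rho\xi^k\ge1$. Letting $B\to\infty$ gives $\mathbb E_\rho\bar\xi^{k+1}\le C_\pi\mathbb E_\rho\xi^k$. Therefore
$$\mathbb E_\rho\xi^{k+1}=\mathbb E_{d^\pi}\xi^k\le\omega^k\,\mathbb E_{d^\pi}\bar\xi^k\le\omega^kC_\pi\,\mathbb E_\rho\xi^k.$$
Induction from $\mathbb E_\rho\xi=1$ completes the proof. ∎

**Proof of Theorem 3.** By Lemmas 12, 11 and 7, with probability at least $1-\delta$,
$$\sum_ih^2(x_i)\le L,\qquad n\,\mathbb E_\rho h^2\le4L,$$
$$\sum_iP^\star(g^2)(x_i)\le2n\,\mathbb E_\rho P^\star(g^2)+L,\qquad n\,\mathbb E_\rho\hat b^2\lesssim\omega Ld\ln(n+2).$$
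Moreover $\mathbb E_\rho g^2\le2\omega\mathbb E_\rho h^2\le8\omega L/n$. By (1), this quantity bounds both $\gamma\mathbb E_\rho P^\star(g^2)$ and $\mathbb E_{d_0}g^2/H$.

The hypothesis of Lemma 6 now follows from $1+6L+32\omega L\le49\omega L$. Apply that lemma to $\hat\pi$ and $\pi$, and use the definition of $\hat\pi$ and Lemma 8:
$$V^\pi_{P^\star,r}-V^{\hat\pi}_{P^\star,r}\le2V^\pi_{\hat P,\hat b}+2\mathbb E_{d_0}g\lesssim H\mathbb E_{d^\pi}\hat b+H^2\mathbb E_{d^\pi}h^2+\sqrt{H\omega L/n}.$$
Hölder's inequality and Lemma 5 with $k=1$ and $k=3$ give
$$\mathbb E_{d^\pi}\hat b\le\big(C_\pi\omega\,\mathbb E_\rho\hat b^2\big)^{1/2},\qquad\mathbb E_{d^\pi}h^2\le(C_\pi^3\omega^6)^{1/4}(\mathbb E_\rho h^2)^{3/4},$$
where the second bound uses $h\le1$. Substituting proves the theorem. ∎

### B.2 The lower bound

**Proof of Theorem 4.** Put
$$W=\lfloor d/2\rfloor,\quad\ell=\lfloor\log_2C\rfloor-1,\quad k=\ell+\lfloor\log_2(10^{-7}H\omega W)\rfloor,\quad\Delta=5\epsilon,\quad\Gamma=\tfrac14\ln M,$$
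$$n=\Big\lfloor\frac{2^kH\omega\Gamma}{4\Delta^2}\Big\rfloor,\qquad\eta=\frac1{2n},\qquad Z=\lceil4ne^{2\Gamma}\rceil.$$
For large $c$ we have $2\le\ell<k$, $k+1\le H/20$, $W\ge10$, $k+W+5\le d$, $\Gamma\ge10^4$ and $2Z\le M$. The sample size $n$ then satisfies the stated lower bound, and $\gamma^{k+1}\ge0.95$.

*The MDP.* There is a chain $y_0,\dots,y_k$ with initial state $y_0$, one room with states $w\in[W]$, and terminal states as in Appendix A.2.

- At $y_i$ with $i<k$, action $1$ leads to $y_{i+1}$. Action $2$ leads to $\sigma$, except that at $y_\ell$ it leads to a uniform room state.
- In the room, both actions lead to a uniform room state.
- From $y_k$ the next state is win or lose. The probability of win is $1/2-\Delta$ under action $1$ and $1/2$ under action $2$.
- Terminal states lead to $\sigma$.

With $v^\star=\gamma^{k+1}(1+\Delta)/4$, the nonzero rewards are
$$r(\text{win},\cdot)=\tfrac12,\qquad r(y_k,1)=\tfrac{\gamma\Delta}2,\qquad r(w,1)=\frac{v^\star}{\gamma^{\ell+1}H}.$$
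Trajectory rewards lie in $[0,1]$.

The optimal policy $\pi^\star$ enters the room and plays action $1$ there, earning $v^\star$. Going to $y_k$ earns $\gamma^{k+1}/4<v^\star-\epsilon$ with either action. So an $\epsilon$-optimal deterministic stationary policy must enter the room and play action $1$ in at least three quarters of its states.

The behavior policy plays action $1$ with probability $1/\omega$ at $y_k$ and in the room. Elsewhere it is uniform.

*The class.* The true feature $\phi^\star$ is one-hot, with one cell for each distinct next-state distribution. These are $k$ chain cells and the room, fair, biased and sink cells. For one-hot features, $C_{\pi^\star}$ is the largest ratio of cell masses, which here is $2^{\ell+1}\le C$.

For each sink state $z$, let $\mu_z$ assign these cells their true distributions. It also assigns $(1-\eta)\sigma+\eta\delta_z$ to a cell called memo, and $(1-\eta)\mathrm{Unif}(\text{room})+\eta\delta_{\bot_w}$ to a cell $\text{spare}_w$ for each $w$.

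The feature $\phi'$ is obtained from $\phi^\star$ by replacing sink with memo, replacing biased with fair, and sending $(w,1)$ to $\text{spare}_w$. Take $\Psi=\{\mu_z\}$ and $\Phi=\{\phi^\star,\phi'\}$.

*The data.* Let $P_0$ be $P^\star$ with the biased cell replaced by the fair one, and let $\Lambda$ be the log-likelihood ratio against $P_0$. Counts below refer to $\phi'$. Each of the following events fails with probability at most $1/20$.

(a) *The memo cell has count $T\ge n/2$.* Its mass under $\rho$ is at least $1-2/H-1/8\ge3/4$. Apply Hoeffding's inequality.

(b) *For every $i\le k$, the cell of $(y_i,1)$ has count $m_i\ge n2^{-i}/(8H)$.* The mean is at least twice this. By the Chernoff bound, the total failure probability is at most $\sum_{i\le k}\exp(-2^{k-i}\Gamma/32)$.

(c) *The spare cells have total count at most $10n2^{-\ell}/\omega$.* The mean is at most $n2^{-\ell-1}/\omega$. Apply Markov's inequality.

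(d) *$\Lambda(P^\star)<2\Gamma$.* Indeed $\mathbb Ee^{\Lambda(P^\star)}=(1+4\Delta^2\rho(y_k,1))^n\le e^\Gamma$, because $\rho(y_k,1)\le2^{-k}/(H\omega)$.

Assume that all four hold. If $z$ is an observed successor of a pair in the memo cell, then $\Lambda(\mu_z,\phi')\ge\ln(\eta Z)+n\ln(1-\eta)\ge2\Gamma$. By (d), every MLE uses $\phi'$.

*The planner.* Fix any such MLE and any $\lambda$ and $F$. Subtract the penalty of the memo cell from all penalties. A cell of count $t$ then has penalty $e(t)\ge0$, with $e$ as in Lemma 14. Put $q=20n2^{-\ell}/(\omega W)\le T/2$. By (c), at least half of the spare cells have count at most $q$.

Consider any $\epsilon$-optimal deterministic stationary policy. It uses such a cell in at least a quarter of the room states. In the learned model its discounted time in the room is at least $\gamma^{\ell+1}/(1/H+\eta)\ge0.475H$. It therefore has estimated reward at most $v^\star$ and total penalty at least $0.118H\,e(q)$.

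Compare the policy that always plays action $1$. Its estimated reward is $\gamma^{k+1}(1+2\Delta)/4>v^\star$. By (b) and the choice of $k$,
$$\frac q{m_i}\le\frac{160H2^{i-\ell}}{\omega W}\le(0.004H)^2\,2^{i-k}.$$
By Lemma 14, its total penalty is at most
$$\sum_{i=0}^k\big(1+0.016H\,2^{(i-k)/2}\big)e(q)\le(0.05+0.055)H\,e(q).$$
This policy has a strictly larger penalized value, so the planner returns no $\epsilon$-optimal policy. ∎

## C Auxiliary lemmas

The first two lemmas are standard. For the second, see also Agarwal et al. (2020).

**Lemma 11 (Multiplicative concentration).** *Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$ given the past. Each of the following holds for all $n$ with probability at least $1-\delta'$:*
$$\sum_{i\le n}\bar X_i\le2\sum_{i\le n}X_i+2\ln\frac1{\delta'},\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}\bar X_i+\ln\frac1{\delta'}.$$

*Proof.* On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Hence $\exp\sum_i(\bar X_i/2-X_i)$ and $\exp\sum_i(X_i-2\bar X_i)$ are supermartingales. Apply Ville's inequality. ∎

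**Lemma 12 (MLE).** *Let the pairs $x_i$ be chosen adaptively, with $s_i'\sim P^\star(\cdot\mid x_i)$. With probability at least $1-\delta/4$, for all $m$, every MLE on the first $m$ transitions satisfies $\sum_{i\le m}h^2(x_i)\le L$.*

*Proof.* For a fixed $\hat P\in\mathcal M$, the product $\prod_ie^{h^2(x_i)}\sqrt{\hat P(s_i'\mid x_i)/P^\star(s_i'\mid x_i)}$ is a supermartingale. By Ville's inequality and a union bound, it stays below $e^L$ for all models with probability at least $1-\delta/4$. For an MLE, the product of the square roots is at least $1$. ∎

The next lemma is a variant of the volume argument of Huang and Cheng (2026, Lemma 15).

**Lemma 13 (Volume potential).** *Let the distributions $p_0,\dots,p_N$ span a space of dimension at most $k$. There are $t_n\ge0$ with $\sum_nt_n\le2k\ln(N+2)$ such that, for all $v$ with values in $[0,1]$,*
$$\mathbb E_{p_n}v\le t_n\Big(1+\sum_{i<n}\mathbb E_{p_i}v\Big).$$

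*Proof.* Work in the span, with any Euclidean norm. Let $K_0=\operatorname{conv}\{\pm p_i\}$ and $K_{n+1}=K_n+[-p_n,p_n]$. Put $t_n=\min\{t\ge0:p_n\in tK_n\}\le1$. The displayed inequality follows from $p_n\in t_nK_n$.

Since $K_n$ is symmetric and convex, its chords parallel to $p_n$ have length at most $2\|p_n\|/t_n$. Adding the segment lengthens each by $2\|p_n\|$. Thus $\operatorname{vol}K_{n+1}\ge(1+t_n)\operatorname{vol}K_n$. Since $K_{N+1}\subseteq(N+2)K_0$, we obtain $\sum_nt_n\le2\sum_n\ln(1+t_n)\le2k\ln(N+2)$. ∎

**Lemma 14 (Concave bonuses).** *Let $F$ be nondecreasing and concave, let $\lambda>0$, and let $e(t)=F((t+\lambda)^{-1/2})-F((T+\lambda)^{-1/2})$. For $0<q\le T/2$ and $0<t\le T$,*
$$e(t)\le\max\big(1,4\sqrt{q/t}\big)\,e(q).$$

*Proof.* For $t\ge q$, use monotonicity. For $t<q$, write $y_t=\sqrt{t+\lambda}$. By concavity, $e(t)$ is at most $e(q)$ times
$$\frac{1/y_t-1/y_T}{1/y_q-1/y_T}=\frac{T-t}{T-q}\cdot\frac{y_q}{y_t}\cdot\frac{y_q+y_T}{y_t+y_T}\le2\cdot\sqrt{q/t}\cdot2.\qquad∎$$
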